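# The Oracle Complexity of Non-stationary Kernel Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider non-stationary kernel bandits whose action set is reached only through a maximization oracle, and ask how many oracle calls a given dynamic regret requires. We give an algorithm that takes a budget of calls and needs no prior knowledge of the non-stationarity. Under $L$ changes it matches the regret of ADA-OPKB with $\widetilde O(\gamma L)$ calls in total, where $\gamma$ is the maximum information gain. Its change detector calls the oracle only after the rewards have changed. For the linear kernel we prove lower bounds that match the algorithm, up to logarithmic factors, at every budget above $\widetilde O(\gamma)$. Under $L$ changes, the optimal regret falls in two steps: from $T$ to $T^{2/3}$ at about $L$ calls, and to $\sqrt T$ at about $\gamma L$ calls. Under a variation budget, it falls continuously from $T^{3/4}$ to $T^{2/3}$, and the last rate requires order $T^{1/3}$ calls.

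## 1 Introduction

Hong, Li and Tewari [1] introduced ADA-OPKB, an algorithm for kernel bandits whose reward function changes over time. It adapts to an unknown number of changes and an unknown total variation. Its strategies come from an optimization problem, OP, with one variable per action. Infinite action sets are discretized, which makes OP exponentially large in the dimension.

OP descends from the contextual bandit algorithm of Agarwal et al. [2], whose purpose was to reach a huge policy class through few calls to a maximization oracle. That feature is lost in the kernel version. The variance constraints of OP are quadratic in the feature vector, while the oracle maximizes linear functions.

This suggests a question: *how many times must a learner solve the offline problem in order to track a changing reward function?* A stationary learner can eventually stop optimizing. A non-stationary learner must keep checking whether some action it has never seen has become best, and each such check in ADA-OPKB is a maximization over all actions. It is therefore unclear whether the number of calls can depend only logarithmically on the horizon. It is also unclear whether calls made before a change remain useful after it.

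We answer the question up to logarithmic factors. Our contributions are as follows.

- We give an algorithm, ADA-LOKB, that attains the regret bound of ADA-OPKB with $\widetilde O(\gamma)$ calls per change. It does not know the non-stationarity budgets.
- We construct a change detector that makes no oracle calls, yet notices every change that matters for any action.
- We bound the regret of the same algorithm under smaller call budgets.
- We prove matching lower bounds. They hold for any oracle that returns one action per call, so an oracle for upper confidence bounds or for quadratic functions would not help.

### 1.1 Related Work

**Non-stationary Linear/Kernel Bandits.** Random replays for change detection were developed in [3, 4, 5] and are used in [1]. Iwazaki and Takeno [6] lower the cost of [1] to $O(Nt^2)$ per step for $N$ actions, and need the variation budget to obtain their optimal rates. Kim and Tewari [7] use one oracle call per round, with a corrected regret bound of order $T^{3/4}$. The contextual bandit algorithm of Chen et al. [4] is oracle-efficient, but it calls the oracle in every change test.

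**Oracle-based Algorithms.** For stationary linear bandits, Ito et al. [8] obtain $\mathrm{poly}(d)\sqrt T$ regret, up to logarithms, with $\mathrm{poly}(d,\log T)$ calls. The recent paper [9] obtains $O(d\sqrt T)$ regret with one call per round. Wei [10] gives an oracle-based $\sqrt T$ algorithm for adversarial static regret. We know of no earlier lower bound on the number of calls that non-stationarity costs.

**Techniques.** The gap-weighted Gaussian width constraint in our designs is due to Wagenmaker et al. [11], who solve it with an oracle under semi-bandit feedback. We combine it with the greedy updates of [2], the determinant doubling of [12], and the inverse propensity estimates used in [1]. The detector adapts precision sampling [13]. The lower bound uses the block argument of [14], products of bandits and costly observations [15], and the Gaussian masking of adaptive sparse recovery [16].

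## 2 Problem Statement

The action set $\mathcal X$ has $N\ge2$ elements, possibly infinitely many. We identify each action with its feature vector, so that $\mathcal X\subset\mathbb R^d$ is compact and the kernel is $\langle x,x'\rangle$. Every kernel on a finite set has this form with $d\le N$.

In round $t\le T$ the learner plays $x_t$ and observes $y_t=r_t(x_t)+\eta_t$. The reward functions are fixed before play begins.

**Assumption 1.** We have $r_t(x)=\langle x,\theta_t\rangle$ with $\|x\|_2\le1$, $\|\theta_t\|_2\le B$ and $|r_t(x)|\le1$. The noises $\eta_t$ are independent, centered and 1-sub-Gaussian.

The non-stationarity budgets $L$ and $V$ satisfy
$$1+\sum_{t<T}\mathbb I\{r_{t+1}\ne r_t\}\le L,\qquad \sum_{t<T}\|r_{t+1}-r_t\|_\infty\le V.$$
The dynamic regret is $\mathrm{Reg}_T=\sum_t(\max_x r_t(x)-r_t(x_t))$.

**Assumption 2 (Oracle access).** A call with a vector $v$ returns a maximizer of $\langle x,v\rangle$ over $\mathcal X$. The learner may play only actions that the oracle has returned.

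Thus one call maximizes one function in the RKHS.

### 2.1 Preliminaries and Notations

**Maximum Information Gain.** We use the fractional definition of [1],
$$\gamma_T=\sup_P\log\det\big(I+B^2T\,\mathbb E_{x\sim P}[xx^\top]\big).$$
The learner knows $T$, $B$, $N$, $d$ and a bound $\gamma\ge\max\{1,\gamma_T\}$. One can always take $\gamma=O(d\log(2+BT))$. We write
$$D=\gamma\min\{d,\ln 2N\}.$$

**Calm Intervals.** An interval is *$\epsilon$-calm* if $\|r_t-r_{t'}\|_\infty\le2\epsilon$ for all $t,t'$ in it. Fix a smallest partition of $[T]$ into $\epsilon$-calm intervals. Let $M(\epsilon)$ be its size, and call its $M(\epsilon)-1$ boundaries the *$\epsilon$-cuts*. A greedy partition shows that
$$M(\epsilon)\le\min\{L,\,1+V/\epsilon\},\qquad M(1)=1.$$

**Other Notations.** We write $\|v\|_\infty=\max_x|\langle x,v\rangle|$ and $\|v\|_A^2=v^\top Av$. The letters $c,C$ denote universal constants. The notation $\widetilde O$ hides powers of $\log(T/\delta)$, and also of $\log d$ when we specialize to the linear kernel.

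## 3 Main Result

**Theorem 3.1.** Under Assumptions 1 and 2 there is $\Lambda_1=O(\log^3(T/\delta))$ with the following property. Given any budget $Q\ge\Lambda_1\gamma$, ADA-LOKB makes at most $Q$ calls and uses neither $L$ nor $V$. With probability at least $1-\delta$, all of the following hold.

1. If $Q\ge\Lambda_1\gamma L$, then
$$\mathrm{Reg}_T=\widetilde O\Big(\min\big\{\sqrt{DLT},\ (DV)^{1/3}T^{2/3}+\sqrt{DT}\big\}\Big).$$
2. If $Q\ge\Lambda_1L$, then $\mathrm{Reg}_T=\widetilde O\big((DL)^{1/3}T^{2/3}\big)$.
3. If $V\ge1$, then $\mathrm{Reg}_T=\widetilde O(\mathcal R_\gamma)$, where
$$\mathcal R_\gamma=(DV)^{1/3}T^{2/3}+\Big(DV\min\Big\{1,\frac{\gamma V}{Q}\Big\}\Big)^{1/4}T^{3/4}+\frac{VT}{Q}.$$

**Theorem 3.2.** Let $T\ge C$, $d\ge C\ln T$, and let $s$ be an integer with $1\le s\le d/16$. There are a set $\mathcal X\subset\mathbb R^d$ with $N\le Td^s$ and a number $q=\Theta(d/\ln(dT))$ with the following property.

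Take $B=\sqrt d$, standard Gaussian noise, and $D=ds$ in the formulas. Consider any learner that plays at most $Q$ distinct actions, even one that knows $\mathcal X$, the non-stationarity budget and the change times.

1. Under the budget $L\le T$ alone, its worst-case expected regret is at least
   - $c\min\{T,\sqrt{DLT}\}$ for every $Q$;
   - $c\min\{T,(DL)^{1/3}T^{2/3}\}$ if $Q\le qL$;
   - $cT$ if $Q\le L/2$.
2. Under the budget $V\in[1,T]$ alone, its worst-case expected regret is at least $c\min\{T,\mathcal R_q\}$.

On this action set, Theorem 3.1 applies with $\gamma=\widetilde O(d)$ and $D=\widetilde O(ds)$. The two theorems therefore match, from polynomially many actions ($s=1$) to exponentially many ($s\asymp d$).

**Table 1.** Minimax regret with $Q\ge\Lambda_1\gamma$ calls, for $DL\le T$ and $D\le DV\le T$. Rates and thresholds are stated up to logarithmic factors, and $H=(V^2T/D)^{1/3}$.

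| Non-stationarity | Calls | Regret |
|---|---|---|
| $L$ | $Q\lesssim L$ | $T$ |
| $L$ | $L\lesssim Q\lesssim\gamma L$ | $(DL)^{1/3}T^{2/3}$ |
| $L$ | $Q\gtrsim\gamma L$ | $\sqrt{DLT}$ |
| $V$ | $Q\lesssim\gamma V$ | $\min\{T,(DV)^{1/4}T^{3/4}+VT/Q\}$ |
| $V$ | $\gamma V\lesssim Q\lesssim\gamma H$ | $(\gamma DV^2/Q)^{1/4}T^{3/4}+VT/Q$ |
| $V$ | $Q\gtrsim\gamma H$ | $(DV)^{1/3}T^{2/3}$ |

**Relation to Previous Work.** The first bound of Theorem 3.1 recovers the main theorem of [1] without enumerating the actions. Consider linear bandits on an arbitrary compact set. The rate $d\sqrt{LT}$ now takes $\widetilde\Theta(dL)$ calls, and the rate $d^{2/3}V^{1/3}T^{2/3}$ takes $\widetilde\Theta((dV^2T)^{1/3})$ calls. All other computation is polynomial in $d$ and $T$. The algorithms of [7, 9] make $T$ calls, and [8, 9] treat only the stationary case.

The lower bound shows that Theorem 3.1 cannot be improved as a function of $\gamma$ and $N$. It does not give the rate for each individual kernel.

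## 4 Algorithms and Analyses

We first describe an algorithm LOKB (Lazy Oracle Kernel Bandit) with two parameters. The *resolution* $\rho\in\{1,\frac12,\frac14,\dots\}$ controls how often designs are rebuilt. The *rest time* $\tau\ge0$ controls how often tests are made. ADA-LOKB then chooses both from the call budget.

For a large constant $C_0$ and a small constant $c_1$, set
$$c_0=2^{-8},\qquad \ell=\lceil C_0\ln(2T/\delta)\rceil,\qquad a=c_1/\ell^2,$$
$$\kappa^2=4(\min\{d,\ln2N\}+\ell),\qquad E=\lceil3\gamma\ell\kappa^2/a^2\rceil=\widetilde O(D).$$
Level $m\ge0$ has parameters
$$\epsilon_m=2^{-m},\qquad\rho_m=\max\{\rho,\epsilon_m\},\qquad n_m=E\rho_m/\epsilon_m^3,\qquad R_m=n_m\epsilon_m.$$
Then $n_{m+1}/n_m\in\{4,8\}$ and $R_{m+1}\ge2R_m$.

Let $J$ be the first level with $n_J>T$. If $E>T$, the bounds are trivial and the learner plays one returned action throughout. We therefore assume $E\le T$, which gives $J+1\le\ell$.

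### 4.1 Designs from a Linear Oracle

We measure estimation error relative to the gaps.

**Definition 4.1.** For $\theta\in\mathbb R^d$ and $\epsilon>0$, let $\Delta_\theta(x)=\max_{x'}\langle x'-x,\theta\rangle$ and $G_{\theta,\epsilon}(x)=\Delta_\theta(x)+2\epsilon/c_0$. Define the seminorm
$$\|v\|_{\theta,\epsilon}=\max_{x,x'\in\mathcal X}\frac{\langle x-x',v\rangle}{G_{\theta,\epsilon}(x)+G_{\theta,\epsilon}(x')}.$$

**Lemma 4.2.**

(a) $\|v\|_{\theta,\epsilon}\le c_0\|v\|_\infty/(2\epsilon)$.

(b) If $\epsilon'\le\epsilon$, then $\|v\|_{\theta,\epsilon}\le\|v\|_{\theta,\epsilon'}\le(\epsilon/\epsilon')\|v\|_{\theta,\epsilon}$.

(c) If $\|\theta'-\theta\|_{\theta,\epsilon}\le1/4$, then $G_{\theta,\epsilon}$ and $G_{\theta',\epsilon}$ are within a factor 2 of each other, and so are the two seminorms.

(d) Three calls decide whether $\|v\|_{\theta,\epsilon}>\alpha$. If so, they yield an action $x$ with $|\langle x,v\rangle|>\alpha G_{\theta,\epsilon}(x)$.

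In place of OP's variance constraints, we require a Gaussian posterior fluctuation to be small in this seminorm. Part (d) lets the oracle check this.

> **Algorithm 1: DESIGN$(\vartheta,m)$**
>
> 1. Set $A=B^{-2}I$ and $\alpha=a\epsilon_m/\rho_m$.
> 2. Draw $2\ell$ independent vectors $\xi\sim\mathcal N(0,A^{-1})$. Check each for $\|\xi\|_{\vartheta,\rho_m}>\alpha$.
> 3. If a check is positive, take the action $x$ from Lemma 4.2(d) and set $w=\kappa^2/(\alpha G_{\vartheta,\rho_m}(x))^2$. Record $(x,w)$, add $wxx^\top$ to $A$, and return to step 2.
> 4. Otherwise, let $(x^i,w_i)_{i\le k}$ be the recorded pairs. Draw a uniform permutation $\pi$ of $[k]$ and set the *boosts* $u_i=k/\pi(i)$.

We call $\vartheta$ the *anchor* of the design. The design *fits* an estimate $\hat\theta$ if $\|\hat\theta-\vartheta\|_{\vartheta,\rho_m}\le1/4$.

**Lemma 4.3.** Let $m<J$ and $\|\vartheta\|_{0,1}\le1/16$. With probability at least $1-2Te^{-\ell}$, DESIGN makes at most $18\gamma\ell$ calls, $k\le2\gamma$, every $w_i\ge1$, and
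$$\sum_iu_iw_iG_{\vartheta,\rho_m}(x^i)\le R_m,\qquad \Pr_{\xi\sim\mathcal N(0,A^{-1})}\big(\|\xi\|_{\vartheta,\rho_m}\le\alpha\big)\ge\tfrac12.\tag{1}$$

### 4.2 Detecting Changes without the Oracle

A *run* of a level-$m$ design uses $n_m$ rounds in arithmetic progression. In each round it independently draws index $i$ with probability $u_iw_i/n_m$ and plays $x^i$. With the remaining probability it plays a filler action and discards the observation. These probabilities are valid by (1).

Writing $i_t$ for the index drawn in round $t$, the run outputs
$$\hat\mu_i=\frac1{u_iw_i}\sum_{t:\,i_t=i}y_t,\qquad\tilde\theta=A^{-1}\sum_iw_i\hat\mu_ix^i.$$
Let $\bar\theta$ be the average of $\theta_t$ over the rounds of the run. Two runs of the same design *raise an alarm* if
$$\max_i\sqrt{u_iw_i}\,|\hat\mu_i-\hat\mu_i'|>2C_1\ell,$$
where $C_1$ is the constant in (3) below. This comparison needs no oracle call.

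**Lemma 4.4.** Suppose the design satisfies Lemma 4.3 and fits $\hat\theta$. Except with probability $\mathrm{poly}(T)e^{-\ell}$, the following hold for all its runs.

(a) $\|\tilde\theta-\bar\theta\|_{\hat\theta,\epsilon_m}\le c_0$.

(b) Two runs with the same average reward function raise no alarm.

(c) Two runs with $\|\bar\theta-\bar\theta'\|_{\hat\theta,\epsilon_m}\ge1/8$ raise an alarm.

**Remark 1.** A large change at an unseen action may be spread thinly over all $k$ design points. Without boosts, no single point would reveal it. The boosts measure a few random points very accurately and more points less accurately. This catches both thin and concentrated changes, at the cost of a logarithmic factor.

### 4.3 LOKB

The algorithm works in epochs. It stores one design per level and keeps these designs across epochs. Each epoch starts with $\hat\theta_0=0$. We abbreviate $\|\cdot\|_m=\|\cdot\|_{\hat\theta_m,\epsilon_m}$ and $G_m=G_{\hat\theta_m,\epsilon_m}$.

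> **Algorithm 2: LOKB$(\rho,\tau)$, block $j=0,1,\dots,J$ of an epoch**
>
> 1. Obtain a maximizer $\hat x_j$ of $\langle\cdot,\hat\theta_j\rangle$. If $j<J$ and there is no stored level-$j$ design that fits $\hat\theta_j$, store DESIGN$(\hat\theta_j,j)$ in its place.
> 2. The block has $n_j$ cycles of $j+1$ rounds. Each cycle assigns one round to each level $m=0,\dots,j$, in order. For each $m$, divide the block into *slots* of $n_m$ cycles.
> 3. If $j<J$, the single level-$j$ slot is active. A slot of level $m<j$ is *resting* if it starts within $\tau$ rounds after a level-$m$ replay of this epoch was tested. Otherwise it is made active at its start with probability $2^{m-j}$.
> 4. An active level-$m$ slot performs a run on its level-$m$ rounds, with filler $\hat x_j$. For $m<j$ the run is called a *replay*. All other rounds play $\hat x_j$.
> 5. When a replay ends, compare it with the *reference run* of its level. If they raise an alarm, test whether $\|\tilde\theta-\hat\theta_m\|_m\le1/16$. If the test passes, the replay becomes the reference run.
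> 6. When the level-$j$ run ends, test whether $\|\tilde\theta-\hat\theta_m\|_m\le1/16$ for every $m\le j$. If all tests pass, set $\hat\theta_{j+1}=\tilde\theta$ and make this run the level-$j$ reference.
> 7. If any test fails, play $\hat x_j$ until the epoch has lasted at least $\tau$ rounds. Then start a new epoch.

### 4.4 Analysis of LOKB

**Theorem 4.5.** Let $\Lambda=36\ell^2$. With probability at least $1-\delta$, LOKB$(\rho,\tau)$ makes at most $\Lambda\gamma M(\rho)$ calls inside DESIGN and at most $\Lambda\min\{L,1+T/\tau\}$ other calls. On the same event, for every $\epsilon\in(0,1]$,
$$\mathrm{Reg}_T=\widetilde O\Big(T\epsilon+M(\epsilon)\frac{D(\epsilon+\rho)}{\epsilon^2}+\tau V\Big).\tag{2}$$

We outline the proof here. Appendix B gives it in full.

**Step 1: Restarts and Calls.** A failed test, a rebuilt design and an alarm each certify a change of an appropriate size. This bounds their numbers.

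**Step 2: Block Regret.** The regret of a round is governed by the finest level whose estimate is still accurate. Replays expose inaccurate levels quickly enough that block $j$ costs $\widetilde O(R_j)$, apart from slots that can be charged to cuts.

**Step 3: Total Regret.** Short epochs are few, since each contains a cut. Long epochs have small regret per round.

### 4.5 ADA-LOKB: Adapting to the Call Budget

> **Algorithm 3: ADA-LOKB$(Q)$**
>
> Set $Q_0=Q/(2\ell)$, $\rho=2^{-\lceil\log_2T\rceil}$ and $\tau=0$. In each phase, start LOKB$(\rho,\tau)$ afresh on the remaining rounds.
>
> - If the phase is about to exceed $Q_0$ calls inside DESIGN, double $\rho$ and start a new phase.
> - If it is about to exceed $Q_0$ other calls, set $\tau=2\Lambda T/Q_0$ and start a new phase.
> - If the parameter in question is already $\rho=1$ or $\tau>0$, respectively, play any returned action until the end.

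Appendix C derives Theorem 3.1 from Theorem 4.5.

## 5 Lower Bound

The hard action set has many *faces*, each a copy of the same small-gap bandit problem. Nature favors one face at a time, by a margin of order $\rho$. Within that face it repeatedly hides a best action, with a margin of order $\epsilon$.

A learner can locate the best action in two ways. It can experiment within the favored face, which requires about $d$ distinct actions from that face. Or it can experiment on other faces, paying about $\rho$ per observation. A Gaussian mask on the rewards prevents it from saving actions through compressed sensing. Appendix D makes this precise.

## 6 Conclusion

We determined, up to logarithmic factors, the worst-case trade-off between dynamic regret and oracle calls. One algorithm attains it without knowing the non-stationarity. Detecting that a change has occurred needs no oracle, but recovering at the optimal rate takes about $\gamma$ new calls in the worst case. The trade-off for a specific kernel, or in dimension below $\log T$, remains open. We have not optimized the logarithmic factors or evaluated the algorithm empirically.

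## A Designs and Runs

### A.1 Proof of Lemma 4.2

Parts (a) and (b) follow from the definition.

For (c), let $f=2\epsilon/c_0$, and let $x^0$ and $x^1$ be maximizers for $\theta$ and $\theta'$. Comparing $x$ with each of them gives
$$\Delta_{\theta'}(x)\ge\Delta_\theta(x)-\tfrac14(\Delta_\theta(x)+2f),$$
$$\Delta_{\theta'}(x)\le\Delta_\theta(x)-\Delta_\theta(x^1)+\tfrac14(\Delta_\theta(x)+\Delta_\theta(x^1)+2f)\le\tfrac54\Delta_\theta(x)+\tfrac f2.$$
Adding $f$ to both inequalities proves the claim.

For (d), write $G=G_{\theta,\epsilon}$. The seminorm exceeds $\alpha$ exactly when
$$\max_x\big(\langle x,v\rangle-\alpha G(x)\big)+\max_x\big(\langle x,-v\rangle-\alpha G(x)\big)>0.$$
Calls with $\theta$, $\alpha\theta+v$ and $\alpha\theta-v$ compute both maxima. If their sum is positive, one of them is positive, and its maximizer is the required action. ∎

### A.2 Proof of Lemma 4.3

Write $G=G_{\vartheta,\rho_m}$. The assumption on $\vartheta$ gives $\rho_m\le G\le3/c_0$. For small $c_1$, every recorded weight therefore satisfies
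$$1\le w\le\frac{\kappa^2}{a^2\epsilon_m^2},\qquad wG(x)\le\frac{\kappa^2\rho_m}{a^2\epsilon_m^2}.$$

Each Gaussian draw satisfies $|\langle x,\xi\rangle|\le\kappa\|x\|_{A^{-1}}$ for all $x$, except with probability $e^{-\ell}$. When $\ln2N\le d$, this follows from a union bound. Otherwise it follows from Cauchy–Schwarz and $\|A^{1/2}\xi\|_2\le\sqrt d+\sqrt{2\ell}$.

On this event, the recorded action has $\alpha G(x)<\kappa\|x\|_{A^{-1}}$. Hence $w\|x\|_{A^{-1}}^2>1$, and the update at least doubles $\det A$.

Suppose there were $\lfloor2\gamma\rfloor+1\le3\gamma$ updates. Their total weight would be at most $E/\epsilon_m^2\le n_m\le T$, so $\log\det(B^2A)\le\gamma$. Doubling gives $\log\det(B^2A)>2\gamma\ln2>\gamma$, a contradiction. Thus $k\le2\gamma$, and there are at most $3\gamma\cdot2\ell\cdot3$ calls.

The boosts sum to at most $k(1+\ln k)\le2\gamma\ell$, which gives the first part of (1). A matrix $A$ that violates the second part passes all $2\ell$ checks with probability at most $2^{-2\ell}\le e^{-\ell}$. There are at most $6\gamma\ell\le T$ draws, so a union bound finishes the proof. ∎

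### A.3 Proof of Lemma 4.4

Write $\|\cdot\|=\|\cdot\|_{\hat\theta,\epsilon_m}$. Lemma 4.2(b,c) gives $\|\cdot\|\le2(\rho_m/\epsilon_m)\|\cdot\|_{\vartheta,\rho_m}$. By (1), a vector $\xi\sim\mathcal N(0,A^{-1})$ then has $\Pr(\|\xi\|\le2a)\ge1/2$.

The median of $|\mathcal N(0,1)|$ exceeds $2/3$. Each linear functional defining the seminorm therefore has $A^{-1}$-norm at most $3a$. Consequently
$$\|v\|\le3a\|v\|_A\qquad\text{for all }v.$$

**Part (a).** We use two standard facts [17, Chapters 3, 4 and 6], valid for any seminorm and any $p\ge1$.

- For independent vectors $v_t$ and independent standard Gaussians $g_t$, the $L^p$ norm of $\|\sum_t(v_t-\mathbb Ev_t)\|$ is at most $\sqrt{2\pi}$ times that of $\|\sum_tg_tv_t\|$.
- If a centered Gaussian vector has $\Pr(\|\xi\|\le\mu)\ge1/2$, the $L^p$ norm of $\|\xi\|$ is at most $C\sqrt p\,\mu$.

Condition on the history before the run. We have $\tilde\theta=\sum_tv_t$, where $v_t=A^{-1}x^{i_t}y_t/u_{i_t}$, and $v_t=0$ on filler rounds. Its mean is $\bar\theta-B^{-2}A^{-1}\bar\theta$. The bias has seminorm at most $3aB^{-2}\|\bar\theta\|_{A^{-1}}\le3a$.

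Let $N_i$ count the draws of index $i$. Since $u_i\ge1$, the conditional covariance of $\sum_tg_tv_t$ given the run is at most $Y^2A^{-1}$, where
$$Y^2=\max_ty_t^2\cdot\max_i\frac{N_i}{u_iw_i}.$$
Each $N_i$ is binomial with mean $u_iw_i\ge1$, and $\ell\ge\ln T$. So $\max_iN_i/(u_iw_i)$ has $L^\ell$ norm $O(\ell)$, and $\max_t|y_t|$ has $L^{2\ell}$ norm $O(\sqrt\ell)$. By Hölder's inequality, $Y$ has $L^\ell$ norm $O(\ell)$.

Increasing the covariance of a centered Gaussian vector increases the moments of any seminorm. The two facts therefore bound the $L^\ell$ norm of $\|\tilde\theta-\mathbb E\tilde\theta\|$ by $C\ell^{3/2}a$. Markov's inequality now gives (a) with failure probability $e^{-\ell}$, for small $c_1$.

**Part (b).** The variables $\mathbb I\{i_t=i\}y_t$ are independent, with $p$-th absolute moments at most $(u_iw_i/n_m)\,p!\,C^p$. Bernstein's inequality and $u_iw_i\ge1$ give
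$$\sqrt{u_iw_i}\,|\hat\mu_i-\langle x^i,\bar\theta\rangle|\le C_1\ell,\tag{3}$$
except with probability $2e^{-\ell}$. This implies (b).

**Part (c).** Fix $v=\bar\theta-\bar\theta'$. Put $b_i=w_i\langle x^i,v\rangle^2$ and $S=\sum_ib_i$.

Since $\sum_{r\le k}1/r\le\ell$, there is an $r$ such that the $r$ largest $b_i$ are all at least $S/(r\ell)$. Except with probability $e^{-\ell}$, one of these $r$ indices has $\pi(i)\le\lceil k\ell/r\rceil$. That index has $u_i\ge r/(2\ell)$, so
$$\max_iu_ib_i\ge\frac{S}{2\ell^2}.$$
The sequence $(\theta_t)$ is fixed in advance, and there are at most $T^6$ pairs of arithmetic progressions. A union bound therefore makes this inequality hold for every possible $v$ at once.

If $\|v\|\ge1/8$, then
$$S=\|v\|_A^2-B^{-2}\|v\|_2^2\ge(24a)^{-2}-4.$$
For small $c_1$, this gives $\max_iu_ib_i>16C_1^2\ell^2$. By (3), the two runs raise an alarm. ∎

## B Analysis of LOKB

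We work on the event that Lemmas 4.3 and 4.4 hold throughout, together with the concentration bounds invoked below. For a run that might be interrupted, draw its indices and noises in advance. There are $\mathrm{poly}(T)$ required statements. Each fails with conditional probability $O(e^{-\ell})$ given that the earlier ones hold. For large $C_0$, the event has probability at least $1-\delta/\ell$.

Step 6 of LOKB ensures $\|\hat\theta_{m'}-\hat\theta_m\|_m\le1/16$ for $m<m'$. In particular, every anchor meets the hypothesis of Lemma 4.3. Lemma 4.2 gives, for $m\le m'$,
$$\tfrac12G_m\le G_{\hat\theta_{m'},\epsilon_m}\le2G_m,\qquad\|v\|_m\le2\|v\|_{m'},\qquad\|v\|_{m+1}\le4\|v\|_m.\tag{4}$$
For $m\ge1$, let $\bar\theta^{(m)}$ be the average parameter of the run that produced $\hat\theta_m$. Then
$$\|\hat\theta_m-\bar\theta^{(m)}\|_m\le4c_0.\tag{5}$$

### B.1 Restarts and Calls

**Lemma B.1.** If a test fails in block $j$, the epoch up to that test is not $\epsilon_j$-calm.

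*Proof.* Suppose it is calm, and let $\theta$ be the parameter of one of its rounds. By Lemmas 4.4(a) and 4.2(a), every run of level $m'\le j$ has $\|\tilde\theta-\theta\|_{m'}\le2c_0$.

By (4), $\|\tilde\theta-\theta\|_m\le4c_0$ for $m\le m'$, and $\|\hat\theta_m-\theta\|_m\le8c_0$ for $1\le m\le j$. The latter bound also holds for $m=0$, by Lemma 4.2(a). Every test statistic is thus at most $12c_0<1/16$, a contradiction. ∎

**Calls inside DESIGN.** The level-0 design is built once. Suppose a level-$m$ design with $m\ge1$ and anchor $\vartheta$ is checked against $\hat\theta_m$. Suppose also that the two runs producing $\vartheta$ and $\hat\theta_m$ lie in one $\rho$-calm interval.

Use seminorms with second index $\rho_m$. By (5) and Lemma 4.2(a,b),
$$\|\bar\theta^{(m)}-\vartheta\|_{\vartheta}\le5c_0,\qquad\|\bar\theta^{(m)}-\hat\theta_m\|_{\hat\theta_m}\le4c_0.$$
Two applications of Lemma 4.2(c) give $\|\cdot\|_\vartheta\le4\|\cdot\|_{\hat\theta_m}$. Hence $\|\hat\theta_m-\vartheta\|_\vartheta\le21c_0<1/4$, and the design is kept.

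A replacement therefore requires a $\rho$-cut between the start of the old anchor's run and the end of the new one's. Each cut lies in at most two such stretches. So each level builds at most $2M(\rho)$ designs, and the total cost is at most $36\ell^2\gamma M(\rho)$ calls.

**Other calls.** Lemma B.1 and step 7 allow at most $\min\{L,1+T/\tau\}$ epochs. Each spends at most $7\ell^2$ calls in steps 1 and 6, outside DESIGN.

By Lemma 4.4(b), an alarm requires a change between the start of the reference run and the end of the replay. After an alarm, either the reference is replaced or the epoch ends. Each change is thus charged at most twice per level, giving at most $2L$ tested replays per level.

Tested replays of one level in one epoch are also at least $\tau$ rounds apart. This gives at most $1+2T/\tau$ of them per level in total. Each costs three calls, which proves the second call bound.

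### B.2 Regret of a Round

Call level $m\le j$ *stale* in round $t$ of block $j$ if $\|\theta_t-\hat\theta_m\|_m>1/4$. Level 0 is never stale. Let $m(t)$ be the largest level that is not stale.

Lemma 4.2(c) gives $\Delta_{\theta_t}\le2G_{m(t)}$. Apply (4), separately for $m\ge m(t)$ and $m<m(t)$, to obtain
$$\Delta_{\theta_t}(x)\le4G_m(x)+8\epsilon_{m(t)}/c_0\qquad\text{for every }m\le j.$$
A design that fits $\hat\theta_m$ has $G_m\le2G_{\vartheta,\rho_m}$. Also $G_j(\hat x_j)=2\epsilon_j/c_0$. If $m(t)<j$, then level $m(t)+1$ is stale.

Together with (1), these facts bound the conditional expected regret of round $t$ by a constant times
$$\epsilon_j+\sum_{m\le j}\epsilon_m\,\mathbb I\{t\text{ belongs to a level-}m\text{ run}\}+\sum_{m\le j}\epsilon_m\,\mathbb I\{m\text{ is stale at }t\}.\tag{6}$$
By the Azuma–Hoeffding inequality, passing to realized regret adds $O(\sqrt{T\ell})$. This is absorbed in (2), since $T\epsilon+D/\epsilon\ge\sqrt T$.

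### B.3 Regret of a Block

The first term of (6) sums to at most $\ell R_j$ over block $j$.

By a Chernoff bound, at most $2\cdot2^{m-j}n_j/n_m+C\ell$ level-$m$ slots are active. Each contributes at most $R_m$ to the second term, which therefore sums to $\widetilde O(R_j)$.

For the third term, a level-$m$ slot contributes at most $\ell R_m$. The last slot begun at each level of the block contributes $\widetilde O(R_j)$ in total. Every other slot that contains a round where its level is stale has one of three types.

**Type 1: the slot contains an $\epsilon_m$-cut.** These slots are disjoint. There are at most $M(\epsilon_m)-1$ of them over the whole horizon.

**Type 2: the slot is resting.** The slots of one rest period cover at most $\tau+\ell n_m$ rounds. The replay that began the period passed its test, so its average satisfies $\|\bar\theta-\hat\theta_m\|_m\le1/16+c_0$.

A stale round therefore requires an $\epsilon_m$-cut between the start of that replay and the stale round. These stretches are disjoint for different rest periods. Over the whole horizon, type 2 contributes at most
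$$(M(\epsilon_m)-1)(\tau\epsilon_m+\ell R_m)\le\tau V+\ell M(\epsilon_m)R_m.$$

**Type 3: the slot has no $\epsilon_m$-cut and is not resting.** Its average satisfies $\|\bar\theta-\hat\theta_m\|_m\ge1/4-c_0$. The reference run has passed a test, so its average is within $1/16+c_0$ of $\hat\theta_m$. The two averages differ by at least $1/8$.

If this slot were active, Lemma 4.4(c) would raise an alarm. The test would then fail, since $1/4-2c_0>1/16$, and the slot would be the last of its level in the block. So all type 3 slots under consideration were inactive.

Whether a slot contains a stale round, has no cut and is not resting is determined before its activation coin is tossed. Except with probability $e^{-\ell}$, at most $\ell2^{j-m}$ such slots pass before one is activated. They contribute at most $\ell^22^{j-m}R_m\le\ell^2R_j$.

Apart from types 1 and 2, block $j$ therefore costs $\widetilde O(R_j)$.

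### B.4 Proof of Theorem 4.5

Choose $m^\star$ with $\epsilon\le\epsilon_{m^\star}<2\epsilon$. Then $R_{m^\star}\le E(\epsilon+\rho)/\epsilon^2$.

Stale levels $m>m^\star$ contribute at most $2T\epsilon$ to (6). Types 1 and 2 at levels $m\le m^\star$ contribute $\widetilde O(M(\epsilon)R_{m^\star}+\tau V)$.

The remaining block costs of an epoch whose final block is $j$ sum to $\widetilde O(R_j)$. We distinguish two cases.

- If $j\le m^\star$, the epoch is the last one or contains an $\epsilon$-cut, by Lemma B.1. Such epochs cost $\widetilde O(M(\epsilon)R_{m^\star})$ in total.
- If $j>m^\star$, the epoch has length at least $n_{j-1}\ge n_j/8$. So $R_j$ is at most $8\epsilon$ times its length, and such epochs cost $\widetilde O(T\epsilon)$ in total.

It remains to bound the waiting in step 7. Let $V'$ be the variation within the epoch, including the wait. A failure in block $j$ implies $j\ge1$ and $V'>2\epsilon_j$, by Lemma B.1.

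By (5) and Lemma 4.2(c), $\Delta_{\bar\theta^{(j)}}(\hat x_j)\le4\epsilon_j/c_0$. Each waiting round thus has regret at most $4\epsilon_j/c_0+2V'=O(V')$. Summing over epochs gives $O(\tau V)$, which completes the proof. ∎

## C Proof of Theorem 3.1

Let $\Lambda_1=4\ell\Lambda$, so that $Q_0\ge2\Lambda\gamma$. There are at most $\lceil\log_2T\rceil+2\le\ell$ phases, each with at most $2Q_0$ calls. The budget is therefore always respected.

Apply Theorem 4.5 to each phase, conditionally on its start. By the probability bound in Appendix B, it holds in all phases with probability at least $1-\delta$.

The resolution stops increasing once $\Lambda\gamma M(\rho)\le Q_0$. This holds at $\rho=1$, and also whenever $\rho\ge2\Lambda\gamma V/Q_0$. A positive rest time satisfies $\Lambda(1+T/\tau)\le Q_0$. The fallback action is therefore never used, and every phase has
$$\rho\le\frac1T+\widetilde O\Big(\min\Big\{1,\frac{\gamma V}Q\Big\}\Big),\qquad\tau=\widetilde O(T/Q).$$

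If $Q\ge\Lambda_1L$, then $\tau$ stays zero. If $Q\ge\Lambda_1\gamma L$, then $\rho$ also stays at most $1/T$. We sum (2) over the phases with the following choices of $\epsilon$.

- For part 1, use $\sqrt{DL/T}$ and $\sqrt{D/T}+(DV/T)^{1/3}$.
- For part 2, use $(DL/T)^{1/3}$.
- For part 3, use $(DV/T)^{1/3}+(DV\min\{1,\gamma V/Q\}/T)^{1/4}$, with $M(\epsilon)\le2V/\epsilon$.

Each choice gives the stated bound. If a choice exceeds 1, that bound follows from $\mathrm{Reg}_T\le2T$. ∎

## D Proof of Theorem 3.2

### D.1 Construction

Set
$$b=\lfloor d/(2s)\rfloor\ge8,\qquad D_0=s^2b\asymp ds,\qquad\lambda^2=32\ln(2dT^4),\qquad q=\frac{sb}{64\lambda^2}.$$
Since $d\ge C\ln T$, there are unit vectors $p_1,\dots,p_T\in\mathbb R^{\lceil d/2\rceil}$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

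Split $sb$ further coordinates into $s$ groups of size $b$. Let $\mathcal Z$ consist of the 0/1 vectors with exactly one 1 in each group. The actions are
$$x(f,z)=\tfrac1{\sqrt2}\big(p_f,\ z/\sqrt s\big),\qquad f\in[T],\ z\in\mathcal Z.$$
We call $f$ the face of the action.

Choose $\rho,\epsilon\in[0,1/4]$ and integers $F,W$ such that $F$ divides $W$ and $W\le T$. Form $W$ windows of length $n=\lfloor T/W\rfloor$, and keep the last reward function on any leftover rounds. Face $f\le F$ is favored during $W/F$ consecutive windows.

In each window, independently draw $h$ uniformly from $\mathcal Z$ and $g\sim\mathcal N(0,I_{sb})$. When face $f$ is favored, set
$$r(f',z)=\rho\langle p_f,p_{f'}\rangle+\frac\epsilon s\langle z,h+g/\lambda\rangle.$$

Call the instance *valid* if every coordinate of every $g$ has absolute value at most $\lambda/4$. This fails with probability at most $T^{-3}$. A valid instance satisfies:

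- $|r|\le1$ and $\|\theta\|_2^2\le2\rho^2+\frac{25}8\epsilon^2b\le d$;
- there are at most $W$ stationary pieces;
- the variation is at most $2\rho(F-1)+2\epsilon(W-1)$.

When $\epsilon^2\le s/(2d)$, it even satisfies $\|\theta\|_2\le1$.

On a valid instance, the regret of $(f',z)$ is at least
$$\frac\rho2\,\mathbb I\{f'\ne f\}+\frac{\epsilon}{2s}\,\#\{\text{groups in which }z\ne h\}.\tag{7}$$
Let $Z\le T$ be the sum of (7) over all windows. Some valid instance has expected regret at least $\mathbb EZ-T^{-2}$.

**Lemma D.1.** For a learner that plays at most $Q$ distinct actions, the following hold.

(a) If $\epsilon^2n\le D_0/64$, then $\mathbb EZ\ge\epsilon T/8$.

(b) If $Q\le qF$ and $\epsilon>0$, then $\mathbb EZ\ge\min\{\epsilon T/16,\ W\rho D_0/(128\epsilon^2)\}$.

(c) If $Q\le F/2$, then $Z\ge\rho T/8$.

### D.2 Proof of Lemma D.1

For (c), at least half of the $F$ faces are never played. They are favored for at least $Wn/2\ge T/4$ rounds, which gives the claim.

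For (a) and (b), fix a window. Condition on the past and on the learner's internal randomness. After subtracting the known face term, an observation has the form
$$\langle\phi_t,\lambda h+g\rangle+\nu_t\eta_t,\qquad\phi_t=\frac{\epsilon z_t}{s\lambda}.$$
In (a), take $\nu_t=1$ always. In (b), take $\nu_t=0$ on the favored face and $\nu_t=1$ elsewhere. Revealing exact values only helps the learner, which can add the missing noise itself.

Given $h$, the posterior covariance of $\lambda h+g$ starts at $\Sigma_0=I$ and evolves as
$$\Sigma_t=\Sigma_{t-1}-\frac{\Sigma_{t-1}\phi_t\phi_t^\top\Sigma_{t-1}}{\phi_t^\top\Sigma_{t-1}\phi_t+\nu_t^2},$$
with no update when the denominator vanishes. It depends only on the actions.

An exact observation lowers the trace by at most 1, and repeating it has no effect. A noisy observation lowers the trace by at most $\|\phi_t\|_2^2$. Let $k$ count the distinct actions observed exactly, and let $n'$ count the noisy observations. Then
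$$\operatorname{tr}(I-\Sigma_n)\le k+\frac{n'\epsilon^2}{s\lambda^2}.$$

Call a group *light* if its diagonal entries of $I-\Sigma_n$ sum to at most $b/(16\lambda^2)$, and *heavy* otherwise. The fraction of heavy groups is at most
$$\frac{16\lambda^2k}{sb}+\frac{16\epsilon^2n'}{D_0}.\tag{8}$$

We claim that, for each group and each round $t$ of the window,
$$\Pr(\text{the group is light and }z_t\text{ agrees with }h\text{ on it})\le\tfrac14.\tag{9}$$

Condition on $h$ in the other groups. Let $P_i$ be the law of the transcript when $h$ selects coordinate $i$ of this group. Let $P_0$ be the law when $h$ is set to zero on the group. Stop the transcript just before any observation that would make the group's diagonal sum exceed $b/(16\lambda^2)$. This is a valid stopping rule, because $\Sigma_t$ is known once action $t$ is chosen.

The prior means under $P_i$ and $P_0$ differ by $v=\lambda e_i$. By induction, the posterior means after $t$ observations differ by $\Sigma_tv$. The two predictive laws of observation $t$ are Gaussian with equal variance, so their KL divergence is
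$$\frac{(\phi_t^\top\Sigma_{t-1}v)^2}{2(\phi_t^\top\Sigma_{t-1}\phi_t+\nu_t^2)}=\tfrac12v^\top(\Sigma_{t-1}-\Sigma_t)v.$$
Summing over time and over $i$ gives $\sum_i\mathrm{KL}(P_0\|P_i)\le b/32$ for the stopped transcripts.

The events $E_i=\{\text{the group is light and }z_t\text{ selects }i\}$ are disjoint and are determined by the stopped transcript. The Pinsker and Jensen inequalities give
$$\frac1b\sum_iP_i(E_i)\le\frac1b+\frac18\le\frac14,$$
which proves (9).

Let $\bar k$ and $\bar n$ be the averages of $\mathbb Ek$ and $\mathbb En'$ over the windows. By (8) and (9), the second term of (7) contributes in expectation at least
$$\frac{W\epsilon n}2\Big(\frac34-\frac{16\lambda^2\bar k}{sb}-\frac{16\epsilon^2\bar n}{D_0}\Big).\tag{10}$$

In (a), $\bar k=0$ and $\bar n=n$. So (10) is at least $W\epsilon n/4\ge\epsilon T/8$.

In (b), each action belongs to the favored face in at most $W/F$ windows. Hence $\bar k\le Q/F\le q$, and the middle term in (10) is at most $1/4$.

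If $\bar n\le D_0/(64\epsilon^2)$, then (10) is at least $\epsilon T/16$. Otherwise, the first term of (7) contributes $W\rho\bar n/2\ge W\rho D_0/(128\epsilon^2)$. ∎

### D.3 Choosing the Parameters

**The budget $L$.** Take $W=L$. The three bounds follow from these choices.

- Use Lemma D.1(a) with $F=1$, $\rho=0$ and $\epsilon=\frac18\min\{1,\sqrt{D_0L/T}\}$.
- If $Q\le qL$, use Lemma D.1(b) with $F=L$, $\rho=\frac14$ and $\epsilon=\frac14\min\{1,(D_0L/T)^{1/3}\}$.
- If $Q\le L/2$, use Lemma D.1(c) with $F=L$, $\rho=\frac14$ and $\epsilon=0$.

**The budget $V$.** It suffices to obtain each of the three terms of $\mathcal R_q$, truncated at $T$.

*First term.* Take $F=1$, $\rho=0$, and
$$\epsilon=\tfrac18\min\{1,(D_0V/T)^{1/3}\},\qquad W=\min\{T,\lceil V/(2\epsilon)\rceil\}.$$
The variation is at most $V$. Also $n\le\max\{1,2\epsilon T/V\}$, so Lemma D.1(a) applies. It gives order $\min\{T,(D_0V)^{1/3}T^{2/3}\}$. This quantity is at least $V$, since $V\le T$.

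*Second term.* Take
$$F=\lceil Q/q\rceil,\qquad\rho=\tfrac14\min\{1,V/F\},\qquad\epsilon=\tfrac14\min\{1,(D_0V\rho/T)^{1/4}\}.$$
Since $V\ge1$, we have $\rho\asymp\min\{1,qV/Q\}$. The desired bound is therefore of order $\epsilon T$.

If $\epsilon\ge\rho$, then $\epsilon^3\le D_0V/T$. If $V/(4\epsilon)>T$, then $\epsilon T<V$. In either case the first term already suffices.

Otherwise, $F\le V/(4\epsilon)\le T$, and we take $W=F\lfloor V/(4\epsilon F)\rfloor\ge V/(8\epsilon)$. The variation is at most $V$. Lemma D.1(b) and $\epsilon^4\le D_0V\rho/T$ then give order $\epsilon T$.

*Third term.* If $2Q>T$, then $VT/Q<2V$, and the first term suffices. Otherwise take $F=W=2Q$, $\epsilon=0$ and $\rho=\frac14\min\{1,V/Q\}$. The variation is at most $V$, and Lemma D.1(c) gives order $\min\{T,VT/Q\}$.

All the bounds in Theorem 3.2 are at least $c\sqrt T$, so the correction $T^{-2}$ is absorbed for $T\ge C$. ∎
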